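\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\Dr}{\mathrm{D}}
\newcommand{\Sr}{\mathrm{S}}
\newcommand{\Ts}{\mathrm{T}^{\ast}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Finite-time Clique Gossiping on Networks\\ that Contain a Fixed Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clique-gossip averaging, one clique at a time replaces the values of its nodes by their mean. We study when this process can compute the exact average on a prescribed network. We construct a single finite tree $\Ts$ with the following property. On every connected $n$-node graph containing $\Ts$, finite-time convergence with cliques of at most $m$ nodes is possible if and only if every prime factor of $n$ is at most $m$ and at most the clique number. When it is possible, a number of steps polynomial in $n$ suffices. The criterion applies to all connected graphs whose average degree exceeds an absolute constant and to almost all labelled trees. We also prove it for all connected graphs with a clique of $24$ nodes. In particular, when $n$ is a power of two, ordinary pairwise gossip reaches the exact average in polynomially many steps on each of these networks. A structural assumption cannot be avoided, since paths and stars with at least three nodes never admit global finite-time convergence.
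\end{abstract}

\section{Introduction}

Gossip averaging is a basic model of computation over a network. Two neighbors meet, both adopt the mean of their values, and repeated meetings drive all values toward the network average \cite{Kempe,Boyd}. The convergence is usually only asymptotic. Shi, Li, Johansson and Johansson \cite{Shi} proved that on the complete graph the average can be reached exactly, from every initial value, if and only if the number $n$ of nodes is a power of two. Their algorithm runs on a hypercube. For $n=4$ they showed that a $4$-cycle is indispensable, and they left open how finite-time gossiping and its complexity depend on the interaction graph.

Liu, Li, Anderson and Shi \cite{Liu} allowed a whole clique to average in one step. They proved that cliques of exactly $m$ nodes can achieve finite-time convergence if and only if $m$ divides $n$ and has the same prime factors. They also showed that each factorization $n=r_1\cdots r_k$ gives a finite-time algorithm with cliques of sizes $r_1,\dots,r_k$. Such product constructions are now used in decentralized optimization \cite{Nguyen}. In all these results the graph is chosen to fit the algorithm.

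The closest related results either keep the complete graph or change the update rule. Coviello Gonzalez and Chrobak \cite{CGC} characterized, by congruences, the dyadic vectors that can be equalized when any two entries may be averaged, and showed that polynomially many steps suffice. Krapivsky and Plakhov \cite{KP} studied finite-time consensus when arbitrary pairs meet at random. If the weights may be designed and varied in time, exact averaging is possible on every connected undirected graph \cite{HSJ}; see \cite{Falsone} for rings. Tao and Yang \cite{TY} allow arbitrary connected sets to average, and prove that the convex hull of the resulting products stabilizes. These results do not decide whether a given graph can reach the exact average by plain averaging over its own edges and cliques.

We answer this question for every connected graph that contains one fixed tree $\Ts$, or a clique of $24$ nodes. For these graphs our contributions are as follows.
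\begin{itemize}
\item Finite-time convergence with cliques of at most $m$ nodes is possible if and only if no prime factor of $n$ exceeds $m$ or the clique number. Thus the topology matters only through the clique number, and a single clique of prime size $\ell$, located anywhere, removes the obstruction caused by $\ell$.
\item Whenever finite-time convergence is possible, it can be achieved in $n^{O(1)}$ steps.
\end{itemize}
To our knowledge, no tree with more than two nodes was previously known to admit finite-time pairwise gossiping.

The proof turns a subgraph of bounded size into a controller for the whole network. The controller stores numbers as differences between paired nodes and performs exact binary arithmetic on them. It can write a small prescribed vector onto the other nodes. The same steps in reverse order read a prescribed linear functional. One reading followed by one writing lowers the rank of the state transition matrix.

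Section \ref{sec:model} sets up the problem. Section \ref{sec:main} states the results and proves necessity. Section \ref{sec:trees} builds the controller inside a tree, and Section \ref{sec:suff} proves sufficiency and the step bound. Section \ref{sec:concl} lists what remains open.

\section{Problem Definition}\label{sec:model}

\subsection{Network Model}

Let $\G=(\V,\mathrm{E})$ be a simple connected graph with $n$ nodes. A clique is a set of pairwise adjacent nodes, and $\omega(\G)$ is the largest size of a clique. Subgraphs need not be induced. The network state is a vector $x\in\R^n$. We write $e_v$ for the unit vector of node $v$, $\one$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm. A vector is \emph{zero-sum} if it is orthogonal to $\one$.

The ring of dyadic rationals is $\DD=\Z[1/2]$. Congruences modulo odd primes are taken in $\DD$. A power of two is a number $2^k$ with $k\in\Z$.

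\subsection{Clique-gossip Averaging Algorithm}

A \emph{step} on a clique $\CC$ replaces $x_v$ by $\sum_{w\in\CC}x_w/|\CC|$ for each $v\in\CC$ and leaves the other entries unchanged. We say that it \emph{touches} the nodes of $\CC$.

\begin{definition}[\cite{Liu}]
A clique-gossip averaging algorithm is a sequence of steps. It is globally finite-time convergent if every initial state reaches $\mathrm{span}\{\one\}$ after finitely many steps.
\end{definition}

A finite sequence of steps is a \emph{schedule}. We identify it with the product of its matrices, which act from right to left. A \emph{word} is a schedule in which every clique is an edge. We use the following facts throughout.
\begin{itemize}
\item A schedule fixes $\one$, preserves the sum of the entries, and increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$.
\item Its transpose is the same schedule in reverse order.
\item It fixes every vector whose support it does not touch.
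\end{itemize}
A schedule $W$ \emph{annihilates} $x$ if $Wx=0$. If it annihilates all zero-sum vectors, then $W=\one\one^\top/n$.

The \emph{sweep} along a path $(w_0,\dots,w_L)$ averages $w_0w_1$, then $w_1w_2$, and so on. If $w_1,\dots,w_L$ initially hold a common value $z$, then $w_L$ ends with $z+2^{-L}(x_{w_0}-z)$.

\section{Finite-time Convergence over a Given Network}\label{sec:main}

\begin{theorem}\label{thm:main}
There exist a finite tree $\Ts$ and a constant $c$ for which the following holds. Let $m\ge2$, and let $\G$ be a connected $n$-node graph containing $\Ts$ or the complete graph $\mathrm{K}_{24}$ as a subgraph. Then $\G$ admits a globally finite-time convergent clique-gossip averaging algorithm with cliques of at most $m$ nodes if and only if
\begin{equation}\label{eq:crit}
\text{every prime factor of $n$ is at most }\min\{m,\omega(\G)\}.
\end{equation}
If \eqref{eq:crit} holds, some schedule of at most $n^c$ steps equals $\one\one^\top/n$. It uses only edges and cliques whose size is a prime factor of $n$.
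\end{theorem}

The tree $\Ts$ comes from a finite recursive construction. It is large, and we do not estimate its size or the constant $c$.

\begin{corollary}
The following statements hold.
\begin{enumerate}[(i)]
\item There is a constant $d_0$ such that the conclusions of Theorem \ref{thm:main} hold for every connected graph with $n$ nodes and at least $d_0n$ edges.
\item As $k\to\infty$, a fraction $1-o(1)$ of the labelled trees on $n=2^k$ nodes reach the exact average by at most $n^c$ pairwise gossip steps.
\item Let $\G$ and $m$ satisfy the assumptions of Theorem \ref{thm:main} and \eqref{eq:crit}. Select cliques independently from a fixed distribution that is positive on every clique of size $2,\dots,m$. Then the exact average is almost surely reached in finite time.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $d_0$ be the number of edges of $\Ts$. Repeatedly deleting nodes of degree below $d_0$ leaves a nonempty subgraph of minimum degree at least $d_0$, into which $\Ts$ embeds greedily. For (ii), a uniformly random labelled tree contains any fixed tree with probability tending to one \cite{Aldous}. For (iii), the schedule of Theorem \ref{thm:main} almost surely occurs as a block of consecutive selections.
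\end{proof}

\noindent{\bf Example 1.} Let $\G$ be connected, contain $\Ts$, and have $n=10^k$ nodes. Finite-time clique gossiping on $\G$ is possible exactly when some five nodes are pairwise adjacent.

\medskip
\noindent{\bf Example 2.} Connectivity alone is not enough. Let $n\ge3$. Just before a nonconstant state first becomes constant, it has values $z+\epsilon$ and $z-\epsilon$ on an edge, with $\epsilon\ne0$, and $z$ elsewhere. On a path such a state is not monotone, whereas the unit vector of an endpoint stays monotone under all steps. On a star such a state has no edge with equal values, so it is not the result of a step. It is not a unit vector either, so no unit vector reaches consensus. Hence paths and stars with $n\ge3$ admit no globally finite-time convergent algorithm.

\subsection{Proof of Necessity for Theorem \ref{thm:main}}

This is the denominator argument of \cite{Shi,Liu}. Start from a unit vector. After any number of steps, all entries are rationals whose denominators have no prime factor above $\min\{m,\omega(\G)\}$. The consensus value is $1/n$, so \eqref{eq:crit} is necessary. \hfill$\square$

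\section{Exact Gossiping on Trees}\label{sec:trees}

\subsection{Arithmetic on a Double Star}

A \emph{double star} has adjacent centers $a_0,b_0$, leaves $a_1,a_2,\dots$ adjacent to $a_0$, and leaves $b_1,b_2,\dots$ adjacent to $b_0$. We call $\{a_i,b_i\}$ \emph{pair $i$} and define
\[
f_i=e_{a_i}-e_{b_i},\qquad \delta_i(x)=\tfrac12(x_{a_i}-x_{b_i}),\qquad \gamma_i(x)=\tfrac12(x_{a_i}+x_{b_i}).
\]
A state is \emph{balanced} on a set of pairs if their values $\gamma_i$ are equal.

Let $Z$ be the step on $a_0b_0$; it sets $\delta_0$ to zero. Let $S_i$ consist of the steps on $a_0a_i$ and $b_0b_i$; it averages $\delta_0$ with $\delta_i$ and $\gamma_0$ with $\gamma_i$. For distinct $i,j\ge1$ put $H_i=ZS_iZ$ and $C_{ij}=ZS_jS_iZ$. These words end with $\delta_0=0$ and act by
\begin{equation}\label{eq:HC}
H_i:\ \delta_i\mapsto\frac{\delta_i}{2},\qquad
C_{ij}:\ (\delta_i,\delta_j)\mapsto\Big(\frac{\delta_i}{2},\ \frac{\delta_j}{2}+\frac{\delta_i}{4}\Big).
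\end{equation}
If the state is balanced on the pairs involved, including pair $0$, they change none of the values $\gamma_k$.

The next lemma mixes according to binary digits, an idea familiar from microfluidic dilution \cite{Thies}.

\begin{lemma}\label{lem:mult}
Let $\delta_i=v\neq0$ and $\delta_j=w$. Let $\nu\in[0,1)$ have $k$ binary digits, of which $e$ are ones. A product of $k+e$ words $H_i$ and $C_{ij}$ gives $\delta_i=2^{-k-e}v$ and $\delta_j=2^{-e}(w+\nu v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:HC}, $H_i$ doubles the ratio $\delta_j/\delta_i$ and $C_{ij}$ adds $1/2$ to it. Both halve $\delta_i$. Read the digits of $\nu$ from left to right. For each digit, apply $C_{ij}$ if it is one, and then apply $H_i$ in either case. The final ratio is $2^k(w/v+\nu)$.
\end{proof}

Suppose $\delta_i=\pm2^{-a}$ with $a\ge0$, and $\delta_j\in2^{-p}\Z\cap[-1,1]$ has the opposite sign. Then pair $i$ can \emph{erase} pair $j$. Halve $\delta_j$ as few times as needed to obtain $|\delta_j|<|\delta_i|$. Then apply Lemma \ref{lem:mult} with $\nu=|\delta_j/\delta_i|$, which has at most $p+1$ digits. This gives $\delta_j=0$ in $O(a+p+1)$ steps and increases $a$ by at most $2p+2$.

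The maps \eqref{eq:HC} have nonnegative coefficients. To create opposite signs we break the symmetry temporarily.

\begin{lemma}\label{lem:sign}
Let the state be balanced on pairs $0,\dots,4$, and let $\delta_1,\dots,\delta_4$ be powers of two. Some word on these pairs leaves every $\gamma_i$ unchanged and gives $\delta_0=0$ and $(\delta_1,\dots,\delta_4)=t(8,-1,0,4)$, where $t$ is a power of two.
\end{lemma}

\begin{proof}
Apply $Z$ and suitable halvings to reach $(\delta_1,\dots,\delta_4)=t(16,2,1,8)$. After subtracting a constant and scaling, assume $\gamma_0=\dots=\gamma_4=0$ and $t=1$. Perform the twelve steps below, the upper six first. Under each edge is the value that its endpoints receive.
\[
\begin{array}{cccccc}
b_0b_1&a_0b_0&a_0a_2&a_0a_3&a_0a_4&a_0b_0\\
-8&-4&-1&0&4&0\\[4pt]
a_0a_1&a_0b_0&b_0b_2&b_0b_3&b_0b_4&a_0b_0\\
8&4&1&0&-4&0
\end{array}
\]
Now $a_0,\dots,a_4$ hold $0,8,-1,0,4$, and $b_0,\dots,b_4$ hold the opposite values.
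\end{proof}

\subsection{Annihilation on an Infinite Tree}

Let $\TT$ be the tree in which every node has countably infinitely many neighbors. All vectors on $\TT$ have finite support. The \emph{branches} of a finite subtree are the components of its complement.

We need a relocation principle. If a word annihilates certain vectors supported on a finite subtree $\Sr$, then it can be chosen to avoid any finitely many prescribed branches of $\Sr$. Indeed, an automorphism fixing $\Sr$ pointwise moves the finitely many touched branches away from the prescribed ones.

Given an edge $a_0b_0$, fix an involutive automorphism $w\mapsto w'$ with $a_0'=b_0$. A prime also denotes the mirror image of a set, vector or word. The \emph{left half} is the side of the edge containing $a_0$, and depth means distance from $a_0$. A vector is \emph{antisymmetric} if $x_{w'}=-x_w$ for all $w$. In double stars we take $b_i=a_i'$.

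\begin{lemma}\label{lem:anti}
Let $\Sr$ be a finite subtree of the left half containing $a_0$. Some word annihilates all antisymmetric vectors supported on $\Sr\cup\Sr'$.
\end{lemma}

\begin{proof}
We use induction on the depth $d$ of $\Sr$.

\smallskip\noindent Step 1. It suffices to annihilate each vector $e_w-e_{w'}$, $w\in\Sr$, by its own word $K_w$. By relocation, we may assume that $K_w$ touches no node of $\Sr\cup\Sr'$ off the path from $w$ to $w'$. Apply these words in order of nondecreasing depth. The vector $e_w-e_{w'}$ is fixed by the words before $K_w$ and is then annihilated. Linearity gives the claim. At depth $0$ we take $K_{a_0}=Z$.

\smallskip\noindent Step 2. Let $w=a_1$ have depth one, and start from $f_1$. Choose three more leaf pairs. Apply $C_{12},C_{13},C_{14}$ and Lemma \ref{lem:sign}, and then $C_{23}$. After halvings we have $(\delta_1,\dots,\delta_4)=t(2,-8,-2,8)$ for some $t>0$.

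Let $u$ be a child of $a_3$. Average $a_3u$ and $b_3u'$, so that $u$ holds $-t$. In units of $t$, continue with
\begin{align*}
(2,-8,-1,8)&\xrightarrow{C_{13}}(1,-8,0,8)\xrightarrow{C_{43}}(1,-8,2,4)\xrightarrow{C_{24}}(1,-4,2,0)\\
&\xrightarrow{H_2}(1,-2,2,0)\xrightarrow{C_{21}}(0,-1,2,0)\xrightarrow{C_{32}}(0,0,1,0).
\end{align*}
Averaging $a_3u$ and $b_3u'$ again gives the zero vector.

\smallskip\noindent Step 3. Let $w$ have depth $d\ge2$, with path $a_0=w_0,\dots,w_d=w$. Choose leaf pairs $1,\dots,4$ off this path. By induction and relocation, some word $X$ annihilates the antisymmetric vectors on $\{w_0,\dots,w_{d-1}\}$ and its mirror image, and touches none of $w$, $w'$ and the four leaf pairs. Below, every step on the path is accompanied by its mirror image.

Start from $e_w-e_{w'}$. Sweep from $w$ to $a_0$, apply $S_1$, and apply $X$. Now $w$ holds $1/2$, the nodes $w_0,\dots,w_{d-1}$ hold zero, and $\delta_1=2^{-d-1}$. The words $C_{12},C_{13},C_{14}$ and Lemma \ref{lem:sign} give $\delta_2=-t$ for a power of two $t\le1$.

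Averaging $w_{d-1}w$ and then applying $X$ halves the value at $w$. Repeat this until that value is $2^{-d}t$. Next apply $S_2$ and sweep from $a_0$ to $w_{d-1}$, which receives $-2^{-d}t$. Averaging $w_{d-1}w$ now sets $w$ to zero. The remaining vector is antisymmetric and has depth at most $d-1$, so it can be annihilated by induction.
\end{proof}

\begin{lemma}\label{lem:zero}
For every finite subtree $\Sr$ of $\TT$, some word annihilates all zero-sum vectors supported on $\Sr$.
\end{lemma}

\begin{proof}
We use induction on $|\Sr|$, the case $|\Sr|=1$ being trivial. Let $b_0$ be a leaf of $\Sr$ and $a_0$ its neighbor in $\Sr$. By induction and relocation, some word $K$ within the left half of $a_0b_0$ sends all $e_s$ with $s\in\Sr\setminus\{b_0\}$ to the same vector $\pi$. In particular $Ke_{a_0}=\pi$, so $K'e_{b_0}=\pi'$. Hence
\[
K'K(e_s-e_{b_0})=\pi-\pi'\qquad\text{for all }s\in\Sr\setminus\{b_0\}.
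\]
This vector is antisymmetric, and Lemma \ref{lem:anti} annihilates it.
\end{proof}

\subsection{Control Modules}

The next definition collects all that we need from the fixed subgraph. Put $I=\{0,3,4,5,6,7\}$.

\begin{definition}\label{def:module}
A control module in a graph consists of a double star with leaf pairs $1,\dots,11$, a connected subgraph $\Gamma$ containing the double star on pairs $0,\dots,7$, and the following words.
\begin{enumerate}[(M1)]
\item For $1\le i\le11$, a word $R_i$ that annihilates $f_i$ and touches no other leaf pair. It lies in $\Gamma$ if $i\le7$.
\item A word $Q$ in $\Gamma$ such that, for every $x$, the state $Qx$ is balanced on $I$ and $\delta_i(Qx)=\kappa_i\delta_1(x)$ for $i\in I\cup\{1\}$. Here the $\kappa_i$ are fixed powers of two. Moreover $\gamma_0(Qf_1)=0$.
\item A word $N$ in $\Gamma$ that touches neither pair $1$ nor pair $2$, and annihilates $Qf_1-\kappa_1f_1$ and all $f_i$ with $i\in I$.
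\item A word $K$ that annihilates all zero-sum vectors supported on $\Gamma$ and touches none of the pairs $8,\dots,11$.
\end{enumerate}
\end{definition}

A module in a subgraph of $\G$ is also a module in $\G$. We may assume that the edges used by $R_i$ form a connected graph containing pair $i$. Indeed, conservation of sums puts $a_i$ and $b_i$ in the same component of these edges, and steps in other components can be deleted.

\begin{proposition}\label{prop:module}
The graph $\mathrm{K}_{24}$ has a control module, and so does some finite tree $\Ts$.
\end{proposition}

\begin{proof}
In $\mathrm{K}_{24}$, let $\Gamma$ be the clique on pairs $0,\dots,7$. Any $2^k$ nodes can be averaged exactly by the hypercube word of \cite{Shi}. Let $K$ average $\Gamma$, let $R_i$ average pair $i$, and let $N$ average each pair in $I$. The word $Q$ first averages each of the pairs $0,2,\dots,7$. It then averages $\{a_0,\dots,a_7\}$, then $\{b_0,\dots,b_7\}$, and finally pair $2$. All conditions hold with $\kappa_i=1/8$.

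For the tree we work in $\TT$.

\smallskip\noindent Step 1. Choose the pairs with indices in $I$. By Lemma \ref{lem:zero} and relocation, a word in the left half sends all $e_{a_i}$, $i\in I$, to one vector $\pi$, whose entries sum to one.

We extend this word, within the left half, so that $a_0$ ends with a power of two. Take a finite subtree containing $a_0$ and the support of $\pi$. Repeatedly merge a leaf other than $a_0$ into its parent, maintaining that each remaining node holds a power of two times the mass of $\pi$ merged into it. To merge, first make the two factors equal by halving one node repeatedly, each time averaging it with a new neighbor of value zero. Then average the leaf with its parent and discard the leaf from the subtree. In the end all the mass is merged into $a_0$.

Finally, average $a_0$ with a new neighbor $a_1$ in an untouched branch of the left half. Call the whole word $L$. The vector $Le_{a_i}$ is the same for all $i\in I$, and its entry $\kappa$ at $a_1$ is a power of two. Also $Le_{a_1}=(e_{a_0}+e_{a_1})/2$.

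\smallskip\noindent Step 2. Let $\Sr$ be the subtree spanned by the $a_i$, $i\in I$, and the nodes other than $a_1$ touched by $L$. Then $a_1\notin\Sr$. By Lemma \ref{lem:anti}, choose a word $N$ that avoids pair $1$ and annihilates the antisymmetric vectors on $\Sr\cup\Sr'$. Put $Q=(NLL')^\top$. Then
\[
Q^\top f_i=\kappa f_1\quad(i\in I),\qquad Q^\top f_1=f_1/2,
\]
and $Q^\top(e_{a_i}+e_{b_i})$ is the same for all $i\in I$. Taking inner products with $x$ gives the first part of (M2), with $\kappa_1=1/2$.

The vector $Qf_1=(LL')^\top f_1$ is antisymmetric and supported on $\Sr\cup\Sr'$ and pair $1$. Thus $\gamma_0(Qf_1)=0$, and $N$ annihilates $Qf_1-f_1/2$. Choosing pair $2$ among untouched nodes gives (M3).

\smallskip\noindent Step 3. Lemma \ref{lem:anti} and relocation provide $R_1,\dots,R_7$. Let $\Gamma$ be a finite subtree containing all nodes named or touched so far, and obtain $K$ from Lemma \ref{lem:zero}. Choose pairs $8,\dots,11$ outside $\Gamma$ and untouched by $K$, and obtain $R_8,\dots,R_{11}$ as before. Let $\Ts$ be a finite subtree containing all these pairs, $\Gamma$, and all edges used.
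\end{proof}

\section{Proof of Sufficiency and Complexity for Theorem \ref{thm:main}}\label{sec:suff}

Throughout this section, $\G$ is connected and contains one of the two modules of Proposition \ref{prop:module}. All implied constants are absolute. We write $f=f_1$.

For distinct leaf pairs $i,j$ define $T_{ij}=R_iC_{ij}R_j^\top$. It touches no third leaf pair, and $T_{ij}^\top=T_{ji}$. By (M1) and \eqref{eq:HC},
\begin{equation}\label{eq:T}
T_{ij}f_i=f_j/4,\qquad T_{ij}^\top f_j=f_i/4.
\end{equation}
In particular $T_{ij}$ maps $f_i^\perp$ into $f_j^\perp$.

A leaf pair may disconnect $\G$. Let $\BB_i$ be the component containing the centers after pair $i$ is deleted, and let $\Dr_i=\V\setminus\BB_i$. The sets $\Dr_i$ are pairwise disjoint, because a shortest path from a node of $\Dr_i$ to the double star must end in pair $i$. For $j\ne i$, the word $R_j$ lies within $\BB_i$.

\subsection{Writing a Prescribed Vector}

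We first show that the module can write a number with $p$ binary digits at a scale only polynomially small in $p$.

\begin{lemma}\label{lem:write}
There are a constant $c_0$ and a fixed word $\Omega$ in $\Gamma$, with $\Omega f^\perp\subset f^\perp$, such that the following holds. If $p\ge2$, $t\in2^{-p}\Z$ and $|t|\le p^{-c_0}$, then some word $\Omega_t$ in $\Gamma$ of length $p^{O(1)}$ satisfies
\[
\Omega_tf=\kappa_1f+tf_2,\qquad \Omega_t=\Omega\ \text{ on }f^\perp.
\]
\end{lemma}

\begin{proof}
Step 1. We construct a word $Y_t$ on the pairs in $I$ which, applied to $Qf$, gives $\delta_7=4t$ and keeps $\gamma_i=0$ for $i\in I$.

Apply Lemma \ref{lem:sign} to pairs $3,\dots,6$, and let pair $4$ erase pairs $6$ and $7$. Now $\delta_3$ and $-\delta_4$ are fixed powers of two, and $\delta_5=\delta_6=\delta_7=0$. If $t=0$, stop. Otherwise, call the one of pairs $3,4$ with the sign of $t$ the source, and the other the eraser. Let the source have magnitude $2^{-k_0}$.

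Put $r=\lceil3\log_2p\rceil$, $L_0=2(k_0+r+3)$ and $L_h=\lfloor3L_{h-1}/2\rfloor$. Since $L_h\ge4L_{h-1}/3$, we have $p\le L_r\le p^{O(1)}$. For large $c_0$ we have $|4t|<2^{-L_0}$. Splitting the binary expansion into blocks gives
\[
|4t|=\sum_{h=1}^r2^{-L_{h-1}}\nu_h,
\]
where $\nu_h\in[0,1)$ has $L_h-L_{h-1}\le L_{h-1}/2$ digits.

For $h=1,\dots,r$ do the following, where $\pm$ denotes the sign of $t$.
\begin{enumerate}[(a)]
\item Apply $C_{i5}$, with $i$ the source. This gives $\delta_5=\pm2^{-k_0-h-1}$.
\item Use Lemma \ref{lem:mult} to obtain $\delta_6=\pm2^{-e-k_0-h-1}\nu_h$ with $e\le L_{h-1}/2$.
\item Halve $\delta_6$ until it equals $\pm2^{r-h+2-L_{h-1}}\nu_h$. This is possible since $e+k_0+r+3\le L_{h-1}$.
\item Apply $C_{67}$, and let the eraser erase pairs $5$ and $6$.
\end{enumerate}
By \eqref{eq:HC}, the value from (c) enters the final $\delta_7$ with weight $2^{-(r-h)-2}$. Hence $\delta_7=4t$. Each erased number has $O(L_r)$ digits, so the exponent of the eraser stays $O(rL_r)$. Thus $Y_t$ has length $p^{O(1)}$.

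\smallskip\noindent Step 2. Put $\Omega_t=NC_{72}Y_tQ$ and $\Omega=NC_{72}Q$. By (M3), $Qf$ vanishes on pair $2$. Therefore $C_{72}Y_tQf$ differs from $Qf+tf_2$ by a combination of the $f_i$ with $i\in I$. Applying $N$ gives $\kappa_1f+tf_2$.

If $x\perp f$, then by (M2) the state $Qx$ is constant on the union of the pairs in $I$. So $Y_t$ fixes it and $\Omega_tx=\Omega x$. Finally $\delta_1(\Omega x)=\kappa_1\delta_1(x)=0$.
\end{proof}

\begin{lemma}\label{lem:synth}
There are a constant $c_1$ and a word $W_\circ$ of length $O(n^2)$ such that the following holds. If $p\ge2$, $g\in2^{-p}\Z^n$ and $\|g\|\le(2^{n^2}p)^{-c_1}$, then some word $W$ of length $(np)^{O(1)}$ satisfies
\[
(Wf)_v=g_v\ \text{ for all }v\notin\Gamma,\qquad W=W_\circ\ \text{ on }f^\perp.
\]
\end{lemma}

\begin{proof}
Fix $v\notin\Gamma$. Follow a shortest path from $v$ to $\Gamma$, and continue along a path in $\Gamma$ until one of the pairs $0,\dots,7$ is first met. Then reach pair $2$ by at most two edges of the double star. The resulting path contains one node of pair $2$ and meets at most one other pair among $1,\dots,7$. Let $P_v$ be the sweep along it, from pair $2$ to $v$.

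If the path avoids pair $1$, put $X_v=P_v$. Otherwise it avoids pair $3$, and we put $X_v=T_{31}P_vT_{13}$. In both cases $X_v$ has length $O(n)$, and \eqref{eq:T} gives
\[
X_vf\in\{f,f/16\},\qquad X_vf^\perp\subset f^\perp,\qquad (X_vf_2)_v=\pm2^{-L}\ \text{ with }L\le n.
\]
Outside $\Gamma$, it touches only $v$ and nodes closer to $\Gamma$.

Process the nodes $v\notin\Gamma$ in order of nonincreasing distance from $\Gamma$, applying $X_v\Omega_{t_v}$ for each. On $f^\perp$ the product $W$ agrees with the product $W_\circ$ of the words $X_v\Omega$.

On input $f$, the state before the stage of $v$ is $\alpha f+y$, where $y\perp f$ and $\alpha$ is a power of two with $2^{-O(n)}\le\alpha\le1$. The stage replaces $y$ by
\[
X_v\Omega y+\alpha t_vX_vf_2.
\]
There is a unique dyadic $t_v$ that makes the entry at $v$ equal to $g_v$. Later stages do not touch $v$.

It remains to check that Lemma \ref{lem:write} applies. Initially $y=0$, and $\alpha|t_v|\le2^n(\|y\|_\infty+\|g\|_\infty)$ at each stage. By induction $|t_v|\le2^{O(n^2)}\|g\|$. Each stage adds $O(n)$ binary digits to $y$, so $t_v\in2^{-p'}\Z$ with $p'=p+O(n^2)$. For large $c_1$ we get $|t_v|\le(p')^{-c_0}$, as required.
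\end{proof}

\subsection{Making One Difference Dominant}

Lemma \ref{lem:synth} can cancel only vectors that are small compared with the difference stored in pair $1$. The next lemma makes all other zero-sum directions decay faster than $f$. It moves the stored difference between two pairs and mixes the accessible part of the network between moves.

\begin{lemma}\label{lem:amp}
For every integer $s\ge1$ there are a word $A$ of length $s\,n^{O(1)}$ and a power of two $\lambda$ such that $Af=\lambda f$, $Af^\perp\subset f^\perp$, and $\|Ay\|\le\lambda2^{-s}\|y\|$ for every zero-sum $y\perp f$.
\end{lemma}

\begin{proof}
Write $n_k=|\BB_k|$ and $h_k=|\Dr_k|-2$. By disjointness, there are distinct $i,j\in\{1,\dots,7\}$ with $|\Dr_i|+|\Dr_j|\le n/3$. Let $J_k$ be the matrix that replaces the entries on $\BB_k$ by their mean. Put
\[
F=J_jT_{ij}J_i=J_jS_jS_iJ_i.
\]
The second equality holds because $J_k$ absorbs every word within $\BB_k$. By \eqref{eq:T}, $F^\top Ff_i=f_i/16$. Hence $F^\top F$ preserves $\mathcal X=\{\one,f_i\}^\perp$.

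\smallskip\noindent Step 1. We bound $F$ on $\mathcal X$. Let $x\in\mathcal X$ be an eigenvector of $16F^\top F$ with eigenvalue $\mu>0$. It has a common value $y$ on $\BB_i$ and a common value $z$ on pair $i$. Since $\Dr_j\subset\BB_i$, the vector $Fx$ equals $\tilde z=(z+3y)/4$ on pair $j$ and $y$ on the rest of $\Dr_j$. As it is zero-sum, it equals $\tilde y=-(2\tilde z+h_jy)/n_j$ on $\BB_j$. Thus
\[
4\begin{pmatrix}\tilde z\\ \tilde y\end{pmatrix}=\Phi_j\begin{pmatrix}z\\y\end{pmatrix},\qquad
\Phi_k=\begin{pmatrix}1&3\\-2/n_k&-(6+4h_k)/n_k\end{pmatrix}.
\]
Since $Fx\neq0$, we have $(z,y)\ne(0,0)$. The same computation applies to $F^\top$, so $\mu$ is an eigenvalue of $\Phi_i\Phi_j$.

Let $\mu'$ be the other eigenvalue. Computing the determinant and trace, and using $h_i+h_j\le n/3-4$ and $2n^2/3\le n_in_j\le n^2$, we find
\[
0\le\mu\mu'=\frac{16h_ih_j}{n_in_j}<1,\qquad
(1-\mu)(1-\mu')=\frac{6(2n-10-5h_i-5h_j)}{n_in_j}\ge\frac2n.
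\]
It follows that $\mu,\mu'\in[0,1)$ and $\mu\le1-2/n$. Therefore the norm of $F$ on $\mathcal X$ is at most $(1-1/n)/4$.

\smallskip\noindent Step 2. We approximate $J_k$ by a word. Let $x$ be a zero-sum vector on $\BB_k$. Average each edge of a spanning tree of $\BB_k$ once, and let $\eta$ be the decrease of $\|x\|^2$. The steps are orthogonal projections, so the squared lengths of the moves sum to $\eta$. Every intermediate state is therefore within $\sqrt{n\eta}$ of $x$. The endpoints of each tree edge agree at some moment, so in $x$ they differ by at most $2\sqrt{n\eta}$. Hence $\|x\|^2\le4n^4\eta$. Repeating this pass $O(n^4\log n)$ times gives a word $U_k$ within $\BB_k$ with $\|U_k-J_k\|\le1/(16n)$.

\smallskip\noindent Step 3. Put $Y=U_jT_{ij}U_i$. Since $U_k$ does not touch pair $k$, the identity $Y^\top Yf_i=f_i/16$ holds exactly. The norm of $Y$ on $\mathcal X$ is at most $(1-\frac1{2n})/4$. Take
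\[
A=T_{i1}(Y^\top Y)^{n(s+4)}T_{1i},
\]
omitting the outer factors if $i=1$. The claims follow from \eqref{eq:T} and $(1-\frac1{2n})^{2n}<1/2$.
\end{proof}

\subsection{Removing One Dimension}

The following lemma annihilates a given vector while acting on a complementary subspace by a matrix independent of that vector. This independence keeps the numbers short when the lemma is used repeatedly. The \emph{bit size} of rational data is the total length of its numerators and denominators.

\begin{lemma}\label{lem:elim}
For every integer $\beta\ge1$ there is a rational matrix $M$ of bit size $(n\beta)^{O(1)}$ with the following property. Let $2\le p\le2^\beta$, and let $x,\varphi\in2^{-p}\Z^n$ be zero-sum vectors of norm at most $4$. Suppose that $x$ is constant on $\Gamma$ and $\ip{\varphi}{x}=1$. Then some word of length $(n\beta p)^{O(1)}$ annihilates $x$ and agrees with $M$ on every vector that is constant on $\Gamma$ and orthogonal to $\varphi$.
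\end{lemma}

\begin{proof}
Put $s=c_2(n^2+\beta)$ and $s'=c_3(n^2+\beta)$, where $c_2$ and then $c_3$ are sufficiently large integer constants. Let $\Pi$ be the orthogonal projection onto $f^\perp$; its entries lie in $\frac12\Z$. Let $A$ and $\lambda$ be given by Lemma \ref{lem:amp} with parameter $s'$. Define
\[
M=KW_\circ A\,\Pi\,W_\circ^\top.
\]
This matrix has the stated bit size.

Apply Lemma \ref{lem:synth} to $g=2^{-s}\varphi$, and call the resulting word $W_1$. The vector $W_1f-2^{-s}\varphi$ is zero-sum and supported on $\Gamma$. It is thus orthogonal to every $y$ that is constant on $\Gamma$. Transposing $W_1\Pi=W_\circ\Pi$, we obtain for all such $y$
\begin{equation}\label{eq:read}
W_1^\top y=2^{-s-1}\ip{\varphi}{y}f+\Pi W_\circ^\top y.
\end{equation}
In particular,
\[
AW_1^\top x=\lambda2^{-s-1}(f+\xi),\qquad \xi\perp f,\qquad \|\xi\|\le2^{s+3-s'}.
\]

The vector $W_\circ\xi$ lies in $2^{-p'}\Z^n$ with $p'=p+s'n^{O(1)}$. For large $c_3$, Lemma \ref{lem:synth} therefore applies to $g=-W_\circ\xi$ and gives a word $W_2$. The vector $W_2(f+\xi)=W_2f+W_\circ\xi$ is zero-sum and vanishes outside $\Gamma$, so $K$ annihilates it. Thus the word $KW_2AW_1^\top$ annihilates $x$.

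If $y$ is constant on $\Gamma$ and orthogonal to $\varphi$, then \eqref{eq:read} gives $AW_1^\top y=A\Pi W_\circ^\top y\in f^\perp$. Since $W_2=W_\circ$ on $f^\perp$, the same word sends $y$ to $My$.
\end{proof}

Let $\mathcal U$ be a rational subspace of zero-sum vectors. Call a zero-sum $\psi\in\Z^n$ \emph{admissible} for $\mathcal U$ if the integers $\ip{\psi}{y}$, $y\in\mathcal U\cap\Z^n$, are not all zero and no odd prime factor of $n$ divides all of them.

We use a standard fact \cite[Chapters 3 and 5]{Schrijver}. A solvable rational linear system, over $\mathbb{Q}$ or over $\Z$, has a solution and a basis of homogeneous solutions whose bit sizes are polynomial in that of the system.

\begin{lemma}\label{lem:select}
If $\psi$ is admissible for $\mathcal U$, there are zero-sum dyadic vectors $x\in\mathcal U$ and $\varphi$ of norm at most $4$ such that $\ip{\varphi}{x}=1$ and $\varphi\perp\mathcal U\cap\psi^\perp$. Their bit sizes are polynomial in those of $\psi$ and a given basis of $\mathcal U$.
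\end{lemma}

\begin{proof}
Let $\Lambda=\mathcal U\cap\Z^n$ and write $\ip{\psi}{\Lambda}=2^au\Z$ with $u$ odd. Then $\gcd(u,n)=1$. On $\mathcal U$ define $\theta=\ip{\psi}{\cdot}/(2^au)$, and choose $x_0\in\Lambda$ with $\theta(x_0)=1$.

Since $\Lambda$ is a direct summand of $\Z^n$, some $\chi\in\Z^n$ represents $\theta$ on $\mathcal U$. The zero-sum dyadic vectors $n\chi-\ip{\chi}{\one}\one$ and $2^{-a}\psi$ represent $n\theta$ and $u\theta$. By B\'ezout's identity, an integer combination $\varphi_0$ of them represents $\theta$.

It remains to control the norms. Put $\mathcal U'=\mathcal U\cap\psi^\perp$, and let $x_\ast$ be the component of $x_0$ orthogonal to $\mathcal U'$. The projection of $\varphi_0$ onto $\mathcal U$ is $\varphi_\ast=x_\ast/\|x_\ast\|^2$. Expand $x_\ast-x_0$ in an integer basis of $\mathcal U'$, and $\varphi_\ast-\varphi_0$ in an integer basis of $\mathcal U^\perp\cap\one^\perp$. All these data can be chosen of polynomial bit size. Rounding the coefficients to polynomially many binary digits gives dyadic vectors
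\[
x\in x_0+\mathcal U',\qquad \varphi\in\varphi_0+(\mathcal U^\perp\cap\one^\perp)
\]
with $\|x\|\le2\|x_\ast\|$ and $\|\varphi\|\le2/\|x_\ast\|$. Finally replace $(x,\varphi)$ by $(2^kx,2^{-k}\varphi)$, where $1\le2^k\|x_\ast\|<2$.
\end{proof}

\subsection{The Role of Larger Cliques}

A dyadic state that is a nonzero constant modulo an odd prime remains so under all pairwise steps. This is the obstruction identified in \cite{CGC}. We use cliques with more than two nodes only to remove it, and only for one vector.

\begin{lemma}\label{lem:mod}
Let $\ell$ be an odd prime, and let $y\in\DD^n$ be nonconstant modulo $\ell$ on a connected node set $\BB$. Each of the following can be achieved by a word of length $O(n)$ within $\BB$:
\begin{enumerate}[(i)]
\item $y_u\not\equiv y_v\pmod\ell$, for given distinct $u,v\in\BB$;
\item $\sum_{v\in\CC}y_v\not\equiv0\pmod\ell$, for a given nonempty proper subset $\CC$ of $\BB$.
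\end{enumerate}
\end{lemma}

\begin{proof}
For (i), suppose $y_u\equiv y_v\equiv z$. Take a shortest path in $\BB$ from the nodes with values not congruent to $z$ to the set $\{u,v\}$. The sweep along it changes the residue at exactly one of $u,v$.

For (ii), apply (i) to an edge $uv$ with $u\in\CC$ and $v\in\BB\setminus\CC$. Averaging $uv$ then changes the residue of the sum over $\CC$. So this residue is nonzero either before or after that step.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $\ell_1>\dots>\ell_r$ be the odd prime factors of $n$. Suppose $r\ge1$, $\ell_1\le\omega(\G)$ and $\ell_1<n$. Let $x\in\Z^n$ be nonzero and zero-sum. Some schedule of length $n^{O(1)}$, using clique sizes $2,\ell_1,\dots,\ell_r$, sends $x$ to an integer multiple of a vector $\hat x\in\DD^n$ with the following property: for some $i\in\{8,\dots,11\}$, no $\ell_k$ divides $\delta_i(\hat x)$. The bit size of $\hat x$ is polynomial in $n$ and that of $x$.
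\end{lemma}

\begin{proof}
Fix a clique $\CC_1$ of size $\ell_1$ and a node $v\notin\CC_1$. If $\CC_1$ meets $\Dr_i\setminus\{a_i,b_i\}$, then $\CC_1\subset\Dr_i$. This happens for at most one $i$, and $v\in\Dr_i$ holds for at most one $i$. After renumbering pairs $8,\dots,11$, we may assume that
\begin{equation}\label{eq:proper}
\CC_1\setminus\{a_i,b_i\}\text{ is a proper subset of }\BB_i\quad\text{for }i=8,9.
\end{equation}

\smallskip\noindent Step 1. We treat the primes in decreasing order. On reaching a prime $\ell$, first divide $x$ by $\ell$ as long as $x\equiv0\pmod\ell$. This is only a normalization, since schedules are linear. Then write
\[
x=z\one+\ell^jy,\qquad z\in\DD,\quad j\ge0,\quad y\in\DD^n\text{ nonconstant modulo }\ell.
\]
Words act on $y$ and leave $z$ unchanged. If $j\ge1$, then $\ell\nmid z$, and the zero-sum condition gives $\ell^j\mid n$. So $j\le\log_2n$.

Suppose $j\ge1$, and let $\CC$ be an $\ell$-clique with $\sigma=\sum_{w\in\CC}y_w\not\equiv0\pmod\ell$. The step on $\CC$ gives $z\one+\ell^{j-1}\tilde y$, where $\tilde y=\sigma$ on $\CC$ and $\tilde y=\ell y$ elsewhere. Since $\CC\ne\V$, the dyadic vector $\tilde y$ is nonconstant modulo $\ell$. Thus this step lowers $j$ by one.

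For $\ell=\ell_1$, alternate Lemma \ref{lem:mod}(ii) on $\V$ with the step on $\CC_1$ until $j=0$. Then use Lemma \ref{lem:mod}(i) to make $\delta_8\not\equiv0\pmod{\ell_1}$.

\smallskip\noindent Step 2. Let $\ell$ be a later prime and $q$ the product of the earlier ones. Inductively, $u=\delta_i(x)$ is coprime to $q$ for some $i\in\{8,9\}$. If $\ell\nmid u$ after the normalization, there is nothing to do. So assume $\ell\mid u$.

We claim that we can arrange for $y$ to be nonconstant modulo $\ell$ on $\BB_i$, at the possible cost of switching $i$ and dividing $u$ by $4$. Say $i=8$ and $y\equiv\zeta$ on $\BB_8$. Apply $ZR_9^\top$. This gives $\delta_0=\delta_9=0$, and changes no residue of $y$ because it lies within $\BB_8$. Then apply $S_9S_8$, which gives $\delta_9(x)=u/4$.

Some node of $\Dr_8$ had a residue different from $\zeta$. If it is outside pair $8$, it keeps that residue. If it is in pair $8$, the adjacent center now has a residue different from $\zeta$. In both cases we obtain such a node in $\BB_9$, while $a_3\in\BB_9$ still has residue $\zeta$. This proves the claim.

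\smallskip\noindent Step 3. As long as $j\ge1$, apply the claim and choose an $\ell$-subset $\CC$ of $\CC_1\setminus\{a_i,b_i\}$. This is possible because $\ell\le\ell_1-2$. By \eqref{eq:proper}, Lemma \ref{lem:mod}(ii) within $\BB_i$ followed by the step on $\CC$ lowers $j$ without touching pair $i$.

Once $j=0$, apply the claim again, and use Lemma \ref{lem:mod}(i) within $\BB_i$ to make $w=\delta_3(x)$ nonzero modulo $\ell$. Applying $C_{3i}$ exactly $q$ times replaces the current $u$ by $2^{-q}(u+qw/2)$, which is coprime to $q\ell$. This completes the induction.

Each prime takes $O(n\log n)$ steps. Each step adds at most one binary digit to the denominators and does not increase $\|x\|_\infty$, which gives the bound on the bit size.
\end{proof}

\subsection{Completion of the Proof}

Assume \eqref{eq:crit}. If $n$ is prime, then $\V$ is an allowed clique and one step suffices. Assume from now on that $n$ is composite. Put $E=K^\top$. By (M4), every vector in the range of $E$ is constant on $\Gamma$. Let $M$ be the matrix of Lemma \ref{lem:elim} for a parameter $\beta$ to be fixed in Step 3.

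\smallskip\noindent Step 1. We reduce the dimension by pairwise steps. Let $\mathcal V_0=\one^\perp$. Suppose the schedule built so far maps $\one^\perp$ onto $\mathcal V_k$. Apply $E$ and put $\mathcal U_k=E\mathcal V_k$.

If $\dim\mathcal U_k\ge2$, there is an admissible $\psi_k$ with entries at most $n^2$ in absolute value. Indeed, let $q$ be the product of the odd prime factors of $n$. For each prime $\ell\mid q$, the reduction of the direct summand $\mathcal U_k\cap\Z^n$ modulo $\ell$ has dimension at least two. It therefore contains a nonconstant vector, and some $\psi^{(\ell)}=e_v-e_w$ is not orthogonal to it modulo $\ell$. Take
\[
\psi_k=\sum_{\ell\mid q}\frac q\ell\,\psi^{(\ell)}.
\]
If $q=1$, take instead any $e_v-e_w$ not orthogonal to $\mathcal U_k$. In that case $\dim\mathcal U_k\ge1$ is enough.

Lemmas \ref{lem:select} and \ref{lem:elim} give a word that annihilates a vector of $\mathcal U_k\setminus\psi_k^\perp$ and equals $M$ on $\mathcal U_k\cap\psi_k^\perp$. It maps $\mathcal U_k$ onto
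\[
\mathcal V_{k+1}=M(\mathcal U_k\cap\psi_k^\perp),
\]
which has smaller dimension. After fewer than $n$ rounds, either $\mathcal U_k=\{0\}$ and we are done, or $q>1$ and $\mathcal U_k$ is a line.

\smallskip\noindent Step 2. In the latter case, apply Lemma \ref{lem:clique} to an integer vector spanning the line. The cliques used are allowed by \eqref{eq:crit}. Then apply $E$, which does not touch pairs $8,\dots,11$. For the index $i$ given by the lemma, $f_i$ is admissible for the line spanned by $E\hat x$. One more use of Lemmas \ref{lem:select} and \ref{lem:elim} annihilates this line. The whole schedule annihilates $\one^\perp$, so it equals $\one\one^\top/n$.

\smallskip\noindent Step 3. It remains to verify the condition $p\le2^\beta$ of Lemma \ref{lem:elim} and to count the steps. By induction on $k$,
\[
\mathcal V_k=(ME)^k\big\{y\in\one^\perp:\ \ip{\psi_h}{E(ME)^hy}=0\ \text{ for }0\le h<k\big\}.
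\]
Here $k<n$, the entries of each $\psi_h$ are bounded by $n^2$, and $ME$ is a fixed dyadic matrix of bit size $(n\beta)^{O(1)}$. Hence every $\mathcal U_k$ has an integer basis of bit size $(n\beta)^{O(1)}$, with an exponent independent of $k$. The same bound holds for $E\hat x$.

By Lemma \ref{lem:select}, every application of Lemma \ref{lem:elim} can therefore use $p\le(n\beta)^{c_4}$ for an absolute constant $c_4$. Take $\beta=c_5n$, with $c_5$ so large that $2^\beta\ge(n\beta)^{c_4}$ for all $n\ge2$. All applications are then valid. There are at most $n$ of them, each of length $n^{O(1)}$, and the remaining parts of the schedule also have length $n^{O(1)}$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\section{Conclusions}\label{sec:concl}

For connected networks containing the fixed tree $\Ts$ or a clique of $24$ nodes, finite-time clique gossiping is decided by the prime factors of $n$, the clique number and the permitted clique size. When it is possible, polynomially many steps suffice. On these networks pairwise gossip can remove all but at most one direction of disagreement, and larger cliques are needed only for the last one.

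We have not classified the graphs that contain neither subgraph, such as graphs of maximum degree three. We have also not treated algorithms in which every clique has exactly $m\ge3$ nodes, since the controller relies on pairwise steps. Further problems are to find a small tree that can replace $\Ts$, to determine the best exponent in the step bound, and to construct short schedules without global knowledge of the network.

\begin{thebibliography}{99}

\bibitem{Kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2003.

\bibitem{Boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Information Theory}, vol. 52, 2006.

\bibitem{Shi} G. Shi, B. Li, M. Johansson, and K. H. Johansson, ``Finite-time convergent gossiping,'' \emph{IEEE/ACM Trans. Networking}, vol. 24, 2016. arXiv:1206.0992.

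\bibitem{Liu} Y. Liu, B. Li, B. D. O. Anderson, and G. Shi, ``Clique gossiping,'' arXiv:1706.02540, 2017.

\bibitem{Nguyen} E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe, ``On graphs with finite-time consensus and their use in gradient tracking,'' arXiv:2311.01317, 2023.

\bibitem{CGC} M. Coviello Gonzalez and M. Chrobak, ``Towards a theory of mixing graphs: A characterization of perfect mixability,'' arXiv:1806.08875, 2018.

\bibitem{KP} P. L. Krapivsky and A. Yu. Plakhov, ``Finite-time consensus in a compromise process,'' arXiv:2509.01024, 2025.

\bibitem{HSJ} J. M. Hendrickx, G. Shi, and K. H. Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' \emph{IEEE Trans. Automatic Control}, vol. 60, 2015. arXiv:1302.6668.

\bibitem{Falsone} A. Falsone, K. Margellos, S. Garatti, and M. Prandini, ``Finite time distributed averaging over ring networks,'' arXiv:1608.08358, 2016.

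\bibitem{TY} T. Tao and B. Yang, ``A uniform bound on optimal strategy length in water transport problem,'' arXiv:2609.30932, 2026.

\bibitem{Aldous} D. Aldous, ``Asymptotic fringe distributions for general families of random trees,'' \emph{Annals of Applied Probability}, vol. 1, 1991.

\bibitem{Thies} W. Thies, J. P. Urbanski, T. Thorsen, and S. Amarasinghe, ``Abstraction layers for scalable microfluidic biocomputing,'' \emph{Natural Computing}, vol. 7, 2008.

\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
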